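\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Proximal Gradient with Dependent Samples:
an Exact Condition for Almost Sure Convergence}
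\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic algorithm whose iterations compose several random proximal
gradient steps is considered. Salim, Bianchi and Hachem proved that it
converges almost surely to a minimizer when the samples are independent. In
this paper, the samples form an arbitrary stationary ergodic sequence.
Convergence is established for all nonincreasing steps in
$\ell^2\setminus\ell^1$ as soon as the gradient noise at one minimizer
satisfies Gordin's condition. No mixing rate is assumed, and the nonsmooth terms
may be constraints. Gordin's condition is also necessary: every square
integrable noise that violates it is the noise of a Lipschitz convex problem on
which the iterates tend to infinity for some such steps. For steps in $\ell^p$
with $1<p<2$, heavy tails and longer memory are allowed, and the critical memory
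exponent is shown to be $2/p-1$. Applications to Markov chains and to the Snake
algorithm are given.
\end{abstract}

\section{Introduction}

Regularized estimation over graphs, learning from data streams, and optimization
under many constraints all lead to problems of the form
\begin{equation}
\label{eq:pb}
\min_{x\in\sX}\ J(x),\qquad J(x)=\sum_{i=1}^L\bE\bigl[f_i(x,\xi)+g_i(x,\xi)\bigr],
\end{equation}
where $\sX$ is a Euclidean space, $\xi$ is a random variable, the functions
$f_i(\cdot,\xi)$ are convex and smooth, and the functions $g_i(\cdot,\xi)$ are
convex. Given samples $(\xi_n)$ distributed as $\xi$, positive steps
$(\gamma_n)$ and a point $x_0\in\sX$, a natural algorithm sets
$\bar x_n^0=x_{n-1}$ and
\begin{equation}
\label{eq:algo}
\bar x_n^i=\prox_{\gamma_n g_i(\cdot,\xi_n)}
\bigl(\bar x_n^{i-1}-\gamma_n\nabla f_i(\bar x_n^{i-1},\xi_n)\bigr),
\quad i=1,\ldots,L,\qquad x_n=\bar x_n^L ,
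\end{equation}
where $\prox_g(y)$ is the minimizer of $g+\frac12|\cdot-\,y|^2$.

This scheme was introduced by Salim, Bianchi and Hachem~\cite{snake} to analyze
Snake, a method that solves graph-regularized problems along random walks. Their
main result \cite[Th.~1]{snake} is that $(x_n)$ converges almost surely (a.s.)
to a minimizer of $J$. It assumes that the $\xi_n$ are independent, that
$(\gamma_n)\in\ell^2\setminus\ell^1$ with $\gamma_{n+1}/\gamma_n\to1$, and that
the $g_i$ are finite. It also requires all the moments of the Lipschitz
constants of the $\nabla f_i$, moments of order $2+\varepsilon$ of suitable
subgradients at every minimizer, and moments of order $1+\eta$ of the least norm
subgradients, uniformly on compact sets.

Independence fails for time series and for samples produced by a Markov chain.
In Snake, it is obtained by restarting the walk at each iteration from a node
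drawn over the whole graph. The purpose of this paper is to determine exactly
how much dependence the theorem can tolerate.

The answer involves only the \emph{noise at a minimizer}, that is, the centered
sum $\zeta_n$ of the sampled gradients and subgradients at one solution. For
stationary ergodic samples, we show that convergence can be guaranteed over all
problems with this noise and all nonincreasing steps in $\ell^2\setminus\ell^1$
if and only if
\begin{equation}
\label{eq:G}
\sup_{n\geq1}\ \bigl\|\,\bE[\zeta_1+\cdots+\zeta_n\mid \xi_0,\xi_{-1},\ldots]\,\bigr\|_{2}<\infty .
\tag{G}
\end{equation}
This is the martingale-coboundary condition that comes from Gordin's work on the
central limit theorem \cite{gordin,volny}. Its necessity is not a matter of the
size of the noise. In one of our divergent examples, $|\zeta_n|=1$ and the
partial sums of $(\zeta_n)$ are bounded in probability.

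We now review the related literature, beginning with independent samples. The
case $L=1$ was treated by Bianchi and Hachem~\cite{bh}, who allow constraints
under a linear regularity condition. Asi and Duchi~\cite{asi} proved the
convergence of proximal point methods under weak growth conditions.
Madariaga~\cite{mad} obtains a.s.\ convergence for $L=1$ from a second moment at
one minimizer, when the subdifferentials share a common domain and satisfy a
local second moment bound. Pischke~\cite{pischke} proves weak convergence of the
proximal point method in Hadamard spaces under a Lipschitz-type condition, for
independent or cyclic sampling. The pairing of $p$-th moments with $\ell^p$
steps in stochastic approximation is studied in~\cite{nguyen}.

For dependent samples, the classical tools are the Poisson equation~\cite{bmp}
and perturbed Lyapunov functions~\cite{ky}. They are usually applied to the
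noise at every point $x$, with some regularity in $x$. Wang and
Bertsekas~\cite{wb} prove the a.s.\ convergence of projection and proximal
methods under linear regularity, for several sampling schemes that include
finite Markov chains. Mirror descent with dependent data is analyzed in
\cite{emd} and more recently in \cite{paul,biy,fort}. The work closest to ours
is that of Laruelle and Pag\`es~\cite{lp}, who already place the quantitative
dependence assumption on the noise at the solution alone. They consider explicit
recursions with a single target. When the partial sums of the noise are
$O(n^\theta)$, they require $\sum n^\theta\gamma_n^2<\infty$. For
$\gamma_n=n^{-a}$ and the usual value $\theta=1/2$, this means $a>3/4$, whereas
\eqref{eq:G} allows every $a\in(1/2,1]$. To our knowledge, neither the
sufficiency of \eqref{eq:G} for \eqref{eq:algo} nor its necessity was known,
even for $L=1$.

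\section{Outline of the approach and organization}

Subtracting from each function its affine minorant at a minimizer leaves
nonnegative functions whose common zeros are the solutions. An iteration then
lowers the squared distance to any solution by a multiple of the squared length
of its move, up to a summable term and to the term
$2\gamma_n\ps{\zeta_n,x_{n-1}-z}$, where $z$ is the solution. Under
\eqref{eq:G}, a summation by parts turns the latter into a martingale and a term
that the squared move absorbs. This is the perturbed Lyapunov method of
\cite{bmp,ky}, used at a single point and without any a priori bound on the
moves. Ergodicity alone then identifies the limit.

The converse rests on duality. When \eqref{eq:G} fails, there are slowly varying
adapted signals that are strongly correlated with the noise. We use such a
signal to rotate a thin cone around a half-line of minimizers, and we penalize
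the distance to this cone. The iterate follows the cone, and the noise pushes it
along the half-line. Steering by slowly moving convex sets is a familiar device
in counterexamples for alternating projections~\cite{hundal}. Here it is
synchronized with the noise.

The results are stated in Sec.~\ref{sec:main} and applied in Sec.~\ref{sec:ex}.
The convergence statements are proven in Sec.~\ref{sec:conv}, and the divergence
statements in Sec.~\ref{sec:div}. The proofs of four lemmas are deferred to the
appendices.

\section{The General Algorithm with Dependent Samples}
\label{sec:main}

\emph{Notations.} The Euclidean norm is $|\cdot|$ and the $L^p$ norm is
$\|\cdot\|_p$. The sequence $(\xi_n)_{n\in\bZ}$ is stationary and ergodic, with
values in a measurable space $\Xi$ and marginal law $\mu$. We set
$\cF_n=\sigma(\xi_k:k\leq n)$ and $\bE_n=\bE[\,\cdot\mid\cF_n]$. If $h$ is a
function of $(\ldots,\xi_{-1},\xi_0)$, then $h_n$ is the same function of
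$(\ldots,\xi_{n-1},\xi_n)$. A function on $\Xi$ is viewed as a function of
$\xi_0$. The operator $Ph=\bE_0h_1$ is a contraction of every $L^p(\cF_0)$, and
$P^kh=\bE_0h_k$. Normal integrands are understood as in \cite[Ch.~14]{rw}. In
particular, they are lower semicontinuous in $x$, and their infima and proximity
operators are measurable.

\subsection{Problem and Assumptions}

\begin{assumption}
\label{ass:f}
The maps $f_i:\sX\times\Xi\to\bR$ and $g_i:\sX\times\Xi\to(-\infty,\infty]$ are
proper convex normal integrands. Each $f_i(\cdot,s)$ is differentiable with a
$K(s)$-Lipschitz gradient, where $K:\Xi\to\bR_+$ is measurable.
\end{assumption}

\begin{assumption}
\label{ass:rep}
There is a point $x_\star$ at which the $f_i(x_\star,\cdot)$ and
$g_i(x_\star,\cdot)$ are $\mu$-integrable, and there are measurable maps
$\varphi_i$ with $\varphi_i(s)\in\partial g_i(x_\star,s)$ $\mu$-a.e., such that
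\[
W(s)=\sum_{i=1}^L\bigl(|\nabla f_i(x_\star,s)|+|\varphi_i(s)|\bigr)
\quad\text{and}\quad
\zeta(s)=\sum_{i=1}^L\bigl(\nabla f_i(x_\star,s)+\varphi_i(s)\bigr)
\]
satisfy $W\in L^1(\mu)$ and $\int\zeta\,d\mu=0$.
\end{assumption}

By the subgradient inequality, $J$ is then well defined with values in
$(-\infty,\infty]$, and $x_\star$ belongs to its set of minimizers $\mZ$. In the
terminology of \cite{snake}, Ass.~\ref{ass:rep} says that one minimizer has an
integrable representation. We call $\zeta$ the \emph{noise} and set
$S_n=\zeta_1+\cdots+\zeta_n$, so that \eqref{eq:G} reads
$\sup_n\|\bE_0S_n\|_2<\infty$.

\subsection{Almost sure convergence}

\begin{theorem}
\label{th:main}
Let Ass.~\ref{ass:f} and~\ref{ass:rep} hold with $K,W\in L^2(\mu)$, and let
$(\gamma_n)\in\ell^2\setminus\ell^1$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\zeta$ satisfies \eqref{eq:G}, and $(\gamma_n)$ is nonincreasing;
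\item[(b)] $\sum_{k\geq1}\|\bE_0\zeta_k\|_2<\infty$, and $\gamma_{n+1}/\gamma_n\to1$.
\end{itemize}
Then, for every $x_0$, there is a $\mZ$-valued random variable $X_\star$ such
that $x_n\to X_\star$ and $\bar x_n^i\to X_\star$ a.s.\ for all $i$.
\end{theorem}

For independent samples, $\bE_0\zeta_k=0$ when $k\geq1$. Thus case (b) contains
\cite[Th.~1]{snake}, the vector $(\xi^1,\ldots,\xi^L)$ of that paper being
regarded as one sample. Nothing is assumed about the subgradients away from
$x_\star$, or about the way the domains of the $g_i$ intersect.

\subsection{Necessity of Gordin's condition}

The histories $\hat\xi_n=(\ldots,\xi_{n-1},\xi_n)$ form a stationary ergodic
sequence with the same filtration $(\cF_n)$. Under \eqref{eq:G},
Th.~\ref{th:main} therefore also covers the problems with noise $\zeta$ that are
driven by $(\hat\xi_n)$. The next result is the converse.

\begin{theorem}
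\label{th:nec}
Let $(\xi_n)$ be any stationary ergodic sequence, and let $\zeta:\Xi\to\bR^d$ be
any centered square integrable map that violates \eqref{eq:G}. Set
$\sX=\bR^{d+2}$, $L=1$ and $f_1(x,\hat\xi_n)=\ps{(\zeta_n,0,0),x}$. There exist
\begin{itemize}
\item a convex normal integrand $g_1(x,\hat\xi_n)\geq0$ that vanishes at a
deterministic point $x_\star$ and is Lipschitz in $x$ with a square integrable
constant,
\item nonincreasing steps $(\gamma_n)\in\ell^2\setminus\ell^1$ with
$\gamma_{n+1}/\gamma_n\to1$,
\end{itemize}
such that $|x_n|\to\infty$ a.s.\ for every $x_0$.
\end{theorem}

\begin{remark}
This problem satisfies Ass.~\ref{ass:f} and~\ref{ass:rep} with $K=0$,
$\varphi_1=0$ and noise $(\zeta,0,0)$. If $\zeta\in L^{2+\varepsilon}$, it
satisfies every hypothesis of \cite[Th.~1]{snake} except independence. The
necessity concerns the guarantee over all problems and steps. A particular
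problem may of course be solved without \eqref{eq:G}.
\end{remark}

\subsection{Heavy tails and long memory}

If \eqref{eq:G} fails or if the variance is infinite, convergence can be
restored by taking shorter steps.

\begin{theorem}
\label{th:p}
Let $1<p<2$.
\begin{itemize}
\item[(a)] Let Ass.~\ref{ass:f} and~\ref{ass:rep} hold with $K,W\in L^p(\mu)$,
and let $\|\bE_0S_n\|_p=O(n^\theta)$ for some $\theta<2/p-1$. Then the
conclusion of Th.~\ref{th:main} holds for all nonincreasing
$(\gamma_n)\in\ell^p\setminus\ell^1$.
\item[(b)] Let $2/p-1<\theta<1$. There are a problem on $\bR^3$ satisfying
Ass.~\ref{ass:f} and~\ref{ass:rep} with $K=0$, $W$ bounded and
$\|S_n\|_\infty=O(n^\theta)$, and nonincreasing steps
$(\gamma_n)\in\ell^p\setminus\ell^1$, such that $|x_n|\to\infty$ a.s.
\end{itemize}
\end{theorem}

\section{Examples}
\label{sec:ex}

\subsection{Positive Recurrent Markov Chains}

Let $(\xi_n)$ be an irreducible positive recurrent chain on a countable set,
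with invariant law $\mu$. Fix a state $o$, let $\tau=\min\{n\geq1:\xi_n=o\}$,
and write $\bP^s,\bE^s$ for the chain started at $s$. The central limit theorem
for bounded functions holds when $\bE^o\tau^2<\infty$. The algorithm needs one
more moment.

\begin{prop}
\label{prop:markov}
(a) Let Ass.~\ref{ass:f} and~\ref{ass:rep} hold with $K\in L^2(\mu)$ and $W$
bounded. If $\bE^o\tau^3<\infty$, the conclusion of Th.~\ref{th:main} holds for
every initial state and all nonincreasing $(\gamma_n)\in\ell^2\setminus\ell^1$.

(b) Consider any law on the positive even integers with finite mean and infinite
third moment. There is a chain for which $\tau$ has this law under $\bP^o$, and
a noise with $|\zeta|=1$, such that the conclusion of Th.~\ref{th:nec} holds in
$\bR^3$ with an integrand $g_1$ that depends on the current state only.
\end{prop}

\begin{proof}[Proof of (a)]
Set $h(s)=\bE^s\sum_{n=0}^{\tau-1}\zeta_n$. As $\zeta$ is centered, $h(o)=0$,
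and the Markov property gives $\zeta=h-Ph$. For the stationary chain,
$\bP(\tau=n)=\bP^o(\tau\geq n)/\bE^o\tau$. Hence
\[
\|h\|_2^2\leq\|\zeta\|_\infty^2\,\bE\tau^2\leq\|\zeta\|_\infty^2\,\bE^o\tau^3/\bE^o\tau<\infty .
\]
Thus $\bE_0S_n=Ph-P^{n+1}h$ is bounded in $L^2$, and Th.~\ref{th:main} applies
to the stationary chain. Since every state has positive mass, it applies from
every state.
\end{proof}

Part (b) is proven in Sec.~\ref{sec:div}.

\subsection{Snake along a Single Walk}

Let $(V,E)$ be a finite connected graph with no self loop and at least one edge.
Snake minimizes $F(x)+\sum_{e\in E}\phi_e(x)$ over $\bR^V$, where $F$ is convex
with a Lipschitz gradient, and $\phi_e$ is a finite convex function of the two
coordinates of $x$ at the ends of $e$. A walk $s$ of length $L$ is cut into
consecutive simple paths $s^1,\ldots,s^L$, possibly trivial, of lengths
$\ell(s^i)$. The algorithm is \eqref{eq:algo} with
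\[
f_i(x,s)=\frac{\ell(s^i)}{L|E|}F(x),\qquad g_i(x,s)=\frac1L\sum_{e\in s^i}\phi_e(x).
\]
In \cite{snake}, each walk starts afresh from the degree distribution. These
restarts can be dropped.

\begin{prop}
Suppose that a minimizer exists. Let $(v_k)$ be a simple random walk started at
any node, and let $\xi_n=(v_{(n-1)L},\ldots,v_{nL})$. For nonincreasing
$(\gamma_n)\in\ell^2\setminus\ell^1$, the iterates converge a.s.\ to a minimizer.
\end{prop}

\begin{proof}
Let $V_0$ be the side containing $v_0$ if the graph is bipartite and $L$ is
even, and let $V_0=V$ otherwise. The chain $(\xi_n)$ is irreducible on the
finite set of walks of length $L$ that start in $V_0$. Under its invariant law,
the first node is drawn in $V_0$ proportionally to the degree, so each of the
$L$ edges is uniform on $E$. Hence $J=(F+\sum_e\phi_e)/|E|$. At a minimizer
$x_\star$, choose $b_e\in\partial\phi_e(x_\star)$ with
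$\nabla F(x_\star)+\sum_eb_e=0$. Then Ass.~\ref{ass:rep} holds with
$\varphi_i(s)=L^{-1}\sum_{e\in s^i}b_e$, and Prop.~\ref{prop:markov}(a) applies.
\end{proof}

\section{Proof of Th.~\ref{th:main} and Th.~\ref{th:p}(a)}
\label{sec:conv}

List the functions $f_1,g_1,\ldots,f_L,g_L$ as $\chi_1,\ldots,\chi_{2L}$. Let
$v_k(s)$ be the gradient or subgradient of $\chi_k(\cdot,s)$ at $x_\star$ given
by Ass.~\ref{ass:rep}, and set
\[
\psi_k(x,s)=\chi_k(x,s)-\chi_k(x_\star,s)-\ps{v_k(s),x-x_\star}\ \geq 0 .
\]
Since $\sum_kv_k=\zeta$ is centered, $J(x)-J(x_\star)=\sum_k\bE\psi_k(x,\xi_0)$.
Thus $\mZ$ is closed by Fatou's lemma, and
\begin{equation}
\label{eq:Z}
\mZ=\{x:\ \psi_k(x,\xi_0)=0\text{ a.s.\ for all }k\}.
\end{equation}
This is a random version of a known description of convex solution
sets~\cite{manga}, and it is the reason why one minimizer suffices in
Ass.~\ref{ass:rep}.

Let $y_n^0=x_{n-1},y_n^1,\ldots,y_n^{2L}=x_n$ be the points produced by the
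successive gradient and proximal steps of iteration $n$, so that
$y_n^{2i}=\bar x_n^i$. Define
\[
\Lambda_n=\sum_{k=1}^{2L}|y_n^k-y_n^{k-1}|,\qquad D_n=\sum_{k=1}^{2L}\psi_k(y_n^k,\xi_n).
\]
The three lemmas of this section are proven in Appendix~\ref{app:conv}.

\begin{lemma}
\label{lem:step}
Let $z\in\mZ$. Almost surely on the event $\{\gamma_nK_n\leq1/2\}$,
\[
|x_n-z|^2\leq|x_{n-1}-z|^2-\frac{\Lambda_n^2}{4L}-2\gamma_nD_n
-2\gamma_n\ps{\zeta_n,x_{n-1}-z}+2\gamma_nW_n\Lambda_n .
\]
\end{lemma}

All our convergence statements follow from the next criterion, in which
$\Gamma_N=\sum_{n=1}^N\gamma_n$.

\begin{prop}
\label{prop:crit}
Let Ass.~\ref{ass:f} and~\ref{ass:rep} hold, together with the following:
\begin{enumerate}
\item $(\gamma_n)$ is bounded, $\Gamma_N\to\infty$, and
$\sum_{n\leq N}|\gamma_{n+1}-\gamma_n|=o(\Gamma_N)$.
\item Almost surely, $\gamma_nK_n\to0$ and $\sum\gamma_n^2W_n^2<\infty$.
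\item There are $(\cF_n)$-adapted sequences $(m_n),(r_n),(e_n)$ with
$\bE_{n-1}m_n=0$,
\[
\gamma_n\zeta_n=m_n+r_{n-1}-r_n+e_n\quad\text{and}\quad
\sum_n\bE\bigl[|m_n|^2+|r_n|^2+|e_n|\bigr]<\infty .
\]
\end{enumerate}
Then the conclusion of Th.~\ref{th:main} holds.
\end{prop}

\begin{proof}
\emph{Distances to the solutions.} Fix $z\in\mZ$ and set
\[
U_n=|x_n-z-r_n|^2,\qquad \Delta_n=\frac{\Lambda_n^2}{8L}+2\gamma_nD_n,\qquad
b_n=8L(\gamma_nW_n+|r_n|)^2+|r_n|^2 .
\]
Insert the decomposition of $\gamma_n\zeta_n$ in Lem.~\ref{lem:step}. Using
$|\ps{r_n,x_n-x_{n-1}}|\leq|r_n|\Lambda_n$ and
$2a\Lambda_n\leq\Lambda_n^2/(8L)+8La^2$, we get a.s.\ for all large $n$
\[
U_n\leq U_{n-1}-\Delta_n-2\ps{m_n+e_n,x_{n-1}-z}+b_n .
\]
Let $a_n=(x_n-z)/(1+U_n)$, which is $\cF_n$-measurable and satisfies
$|a_n|\leq1+|r_n|$. By concavity of the logarithm, for all large $n$,
\[
\log(1+U_n)+\frac{\Delta_n}{1+U_{n-1}}\leq\log(1+U_{n-1})+c_n,
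\qquad c_n=b_n-2\ps{m_n+e_n,a_{n-1}}.
\]
The martingale $\sum_n\ps{m_n,a_{n-1}}\1_{\{|r_{n-1}|\leq1\}}$ is bounded in
$L^2$. Moreover, $r_n\to0$ and $\sum(b_n+|e_n|)<\infty$ a.s. Hence $\sum c_n$
converges a.s. The sequence $\log(1+U_n)-\sum_{k\leq n}c_k$ is then bounded
below and eventually nonincreasing. It follows that $(U_n)$ converges and that
$\sum\Delta_n<\infty$. Thus, almost surely,
\begin{equation}
\label{eq:fejer}
|x_n-z|\text{ converges},\qquad \Lambda_n\to0,\qquad \sum_n\gamma_nD_n<\infty .
\end{equation}
By considering a countable dense subset of $\mZ$, we see that a.s.\ the first
assertion holds for all $z\in\mZ$ simultaneously.

\emph{A cluster point in $\mZ$.} Define
\[
\psi(x,s)=\sum_{k=1}^{2L}\inf_y\bigl(\psi_k(y,s)+|y-x|\bigr).
\]
This function is finite and $2L$-Lipschitz in $x$. By lower semicontinuity, it
is positive whenever some $\psi_k(x,s)$ is positive. Let $\cK$ be a nonempty
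compact set disjoint from $\mZ$. By \eqref{eq:Z}, each $x\in\cK$ has a
neighborhood on which $\psi(\cdot,\xi_0)$ exceeds some positive constant with
positive probability. Extract a finite cover. By ergodicity, each of the
corresponding events occurs a.s.\ at some positive time. Hence there are $c>0$
and an integer $q$ such that the stationary events
\[
A_n=\Bigl\{\inf_{x\in\cK}\max_{1\leq j\leq q}\psi(x,\xi_{n+j})\geq c\Bigr\}
\]
have positive probability.

Let $\gamma_n'=\min_{1\leq j\leq q}\gamma_{n+j}$. By condition~1), for each
fixed $l$,
\[
\frac1{\Gamma_N}\sum_{n\leq N}\gamma'_n\1_{A_n}
=\frac1{\Gamma_N}\sum_{n\leq N}\gamma_n\Bigl(\frac1l\sum_{i=1}^l\1_{A_{n+i}}\Bigr)+o(1),
\]
uniformly on the probability space. By the ergodic theorem, the inner average is
close to $\bP(A_0)$ in $L^1$ when $l$ is large, uniformly in $n$. The left-hand
side therefore tends to $\bP(A_0)>0$ in $L^1$, and a.s.\ along a subsequence.
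In particular, $\sum\gamma_n'\1_{A_n}=\infty$ a.s.

On the other hand,
$\psi(x_n,\xi_{n+j})\leq D_{n+j}+2L(\Lambda_{n+1}+\cdots+\Lambda_{n+j})$. If
$x_n\in\cK$ for all large $n$, then since $\Lambda_n\to0$, we eventually have
\[
\frac c2\,\gamma_n'\1_{A_n}\leq\sum_{j=1}^q\gamma_{n+j}D_{n+j},
\]
and the right-hand side is summable by \eqref{eq:fejer}. So the probability that
$(x_n)$ eventually stays in $\cK$ is zero. Apply this to the sets
$\{|x|\leq j,\ \dist(x,\mZ)\geq1/j\}$, $j\geq1$. As $(x_n)$ is a.s.\ bounded, it
has a.s.\ a cluster point $X_\star\in\mZ$. Since $|x_n-X_\star|$ converges,
$x_n\to X_\star$. Finally, $|\bar x_n^i-x_n|\leq\Lambda_n\to0$.
\end{proof}

In the next lemma, the equivalence of (i) and (ii) is classical
\cite{browder,volny}. The dual form (iii) will be used in Sec.~\ref{sec:div}.

\begin{lemma}
\label{lem:gordin}
For a real valued $\zeta\in L^2(\cF_0)$, the following are equivalent:
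(i)~condition \eqref{eq:G};
(ii)~$\zeta=h-Ph$ for some $h\in L^2(\cF_0)$;
(iii)~there is $C$ such that $|\bE[\zeta_0\eta_0]|\leq C\|\eta_1-\eta_0\|_2$ for
all bounded $\cF_0$-measurable $\eta$.
\end{lemma}

\begin{proof}[Proof of Th.~\ref{th:main}]
Condition~1) of Prop.~\ref{prop:crit} holds in both cases. Condition~2) holds
because $\bE\sum\gamma_n^2(K_n^2+W_n^2)<\infty$. In case (a), apply
Lem.~\ref{lem:gordin} to each coordinate to write $\zeta=h-Ph$. Condition~3)
holds with
\[
m_n=\gamma_n(h_n-\bE_{n-1}h_n),\qquad r_n=\gamma_{n+1}\bE_nh_{n+1},\qquad
e_n=(\gamma_{n+1}-\gamma_n)\bE_nh_{n+1}.
\]
In case (b), take $r_n=\sum_{k\geq1}\gamma_{n+k}\bE_n\zeta_{n+k}$,
$m_n=\gamma_n\zeta_n+r_n-r_{n-1}$ and $e_n=0$. Then $\bE_{n-1}m_n=0$, and
Minkowski's inequality gives
$\sum_n\|r_n\|_2^2\leq(\sum_n\gamma_n^2)(\sum_k\|\bE_0\zeta_k\|_2)^2<\infty$.
Hence $\sum_n\|m_n\|_2^2<\infty$ as well.
\end{proof}

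For Th.~\ref{th:p}(a), we solve the Poisson equation approximately, with an
accuracy tuned to the step. Approximate solutions and dyadic decompositions of
$\bE_0S_n$ come from the theory of martingale approximation \cite{mw,pu}. We
combine them with a truncation at each scale.

\begin{lemma}
\label{lem:approx}
Under the hypotheses of Th.~\ref{th:p}(a), there is $C$ such that for every
$\gamma>0$ one can write $P\zeta=h-Ph+\varrho$, where $h$ and $\varrho$ are
$\cF_0$-measurable and $\gamma^2\|h\|_2^2+\gamma\|\varrho\|_1\leq C\gamma^p$.
\end{lemma}

\begin{proof}[Proof of Th.~\ref{th:p}(a)]
Condition~1) is clear, and condition~2) follows from
$\bE\sum\gamma_n^p(K_n^p+W_n^p)<\infty$. Let $\bar\gamma_n$ be the smallest
integer power of $2$ that is at least $\gamma_n$, and let
$h^{(n)},\varrho^{(n)}$ be given by Lem.~\ref{lem:approx} for $\bar\gamma_n$.
Split $\gamma_n\zeta_n=\omega_n+\omega'_n$, where
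$\omega_n=\gamma_n\zeta_n\1_{\{\gamma_n|\zeta_n|\leq1\}}$. Then
$\bE|\omega_n|^2+\bE|\omega_n'|\leq\gamma_n^p\|\zeta\|_p^p$. Since
$\bE_{n-1}\zeta_n=h^{(n)}_{n-1}-\bE_{n-1}h^{(n)}_n+\varrho^{(n)}_{n-1}$, the
identity of condition~3) holds with
\begin{align*}
r_n&=\gamma_{n+1}h_n^{(n+1)},\\
m_n&=\omega_n-\bE_{n-1}\omega_n+\gamma_n\bigl(h_n^{(n)}-\bE_{n-1}h_n^{(n)}\bigr),\\
e_n&=\omega_n'-\bE_{n-1}\omega_n'+\gamma_n\varrho_{n-1}^{(n)}
+\bigl(\gamma_{n+1}h_n^{(n+1)}-\gamma_nh_n^{(n)}\bigr).
\end{align*}
Every contribution to $\bE[|m_n|^2+|r_n|^2+|e_n|]$ is $O(\gamma_n^p)$, except
that of the last bracket. Consider an interval of indices on which
$\bar\gamma_n=2^{-j}$. There $h^{(n)}$ is fixed and $\gamma_n$ is monotone, so
the total variation of $n\mapsto\gamma_nh^{(n)}$ in $L^2$ is $O(2^{-jp/2})$. The
jump at the end of the interval obeys the same bound. Summing over $j$ gives
condition~3).
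\end{proof}

\section{Proof of the Divergence Results}
\label{sec:div}

\subsection{One Stage}

We write points of $\bR^3$ as $x=(w,t)$ with $w\in\bR^2$, we call $t$ the
\emph{height}, and we set $\be=(1,0,0)$. If a convex $g:\bR^3\to\bR_+$ vanishes
on the half-line $\{(0,t):t\geq1\}$, the last coordinate of each of its
subgradients is nonpositive. Hence
\begin{equation}
\label{eq:height}
\text{the map }x\mapsto\prox_{\gamma g}(x-a\be)\text{ never decreases the height}
\qquad(a\in\bR,\ \gamma>0).
\end{equation}
Let $\cG_\rho$ be the set of convex $g:\bR^3\to\bR_+$ that vanish on
$\{t\geq1,\ |w|\leq\rho t\}$.

Fix $\rho,\varepsilon\in(0,1]$, $R\geq2$, $c\geq1$ and $\lambda,\gamma>0$. Take
real sequences $(\zeta_n)$ and $(k_n)$ with $|k_n|\leq c-1$, and unit vectors
$u_n=(u_n^1,u_n^2)\in\bR^2$. Define
\begin{align*}
\zeta_n'&=\zeta_n-k_n+k_{n-1}, & \delta_n&=\lambda|u_n-u_{n-1}|,\\
M_n&=\varepsilon+|\zeta_n'|+3R\delta_n, &
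Y_n&=-\lambda\zeta_n'u_n^1-R\bigl(\delta_n^2/2+c\delta_n\bigr).
\end{align*}
The moving cone and its penalty are
\begin{equation}
\label{eq:cone}
C_n=\bigl\{(\gamma t(ru_n+v),\,t):\ t\geq0,\ 0\leq r\leq\lambda,\ |v|\leq c\bigr\},
\qquad \tilde g_n(x)=M_n\dist(x+\gamma k_n\be,\,C_n).
\end{equation}
The set $C_n$ is a closed convex cone. The function $\tilde g_n$ is
$M_n$-Lipschitz, and it belongs to $\cG_\gamma$ because $|k_n|\leq c-1$. The
following deterministic lemma is proven in Appendix~\ref{app:div}.

\begin{lemma}
\label{lem:stage}
Let $n_0=\lceil2R/(\gamma\varepsilon)\rceil$, and suppose that
\begin{equation}
\label{eq:cond}
\gamma(\lambda+2c)<\rho,\qquad N>n_0,\qquad\gamma^2\sum_{n_0<n\leq N}Y_n\geq2R .
\end{equation}
Let $\bar g_1,\ldots,\bar g_N\in\cG_\rho$. For every $x_0$ of height at least
$2$ with $|x_0|\leq R$, the iterates
$x_n=\prox_{\gamma(\bar g_n+\tilde g_n)}(x_{n-1}-\gamma\zeta_n\be)$ reach a
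height greater than $R$ at time $N$.
\end{lemma}

\subsection{Concatenating the Stages}

Let $(s_n)$ be stationary and ergodic, and let $\zeta_n=\zeta(s_n)$ be real,
integrable and centered. For $p\in(1,2]$, consider the following property.

\medskip\noindent
$(\mathrm D_p)$ \emph{For all $\rho,\varepsilon\in(0,1]$ and $R\geq2$, there are
constants $c\geq1$, $\lambda>0$, $\gamma\in(0,\varepsilon)$ and measurable maps
$k,u$ with $|k|\leq c-1$ and $|u|=1$ such that, for $k_n=k(s_n)$, $u_n=u(s_n)$
and $N=\lfloor\varepsilon\gamma^{-p}\rfloor$, the first two inequalities of
\eqref{eq:cond} hold, the third holds with probability at least
$1-\varepsilon$, and $\bE\min(M_1,1)\leq3\varepsilon$.}

\begin{prop}
\label{prop:glue}
Under $(\mathrm D_p)$, there are a convex normal integrand
$g(x,s_{n-1},s_n)\geq0$, Lipschitz in $x$ and vanishing at $x_\star=(0,0,2)$,
and nonincreasing steps $(\gamma_n)\in\ell^p\setminus\ell^1$ with
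$\gamma_{n+1}/\gamma_n\to1$, such that the iterates
\[
x_n=\prox_{\gamma_ng(\cdot,s_{n-1},s_n)}(x_{n-1}-\gamma_n\zeta_n\be)
\]
satisfy $|x_n|\to\infty$ a.s.\ for every $x_0$. If $(\mathrm D_p)$ holds with
$\|M_1\|_2\leq3\varepsilon$, the Lipschitz constant of $g$ is square integrable.
\end{prop}

\begin{proof}
Set $\beta_0=1$. For $j=1,2,\ldots$, apply $(\mathrm D_p)$ with
$\rho_j=\beta_{j-1}$,
\[
\varepsilon_j=\min\Bigl(\beta_{j-1},\frac{2^{-j}}{1+\sum_{i<j}N_i}\Bigr),\qquad
R_j=j+2+2^jT_j\,\bE|\zeta_1|,\qquad T_j=4+\sum_{i<j}N_i\beta_i .
\]
Denote the resulting $\gamma$, $N$, $M_n$ and $\tilde g_n$ by $\beta_j$, $N_j$,
$M_n^{(j)}$ and $\tilde g_n^{(j)}$.

\emph{The integrand.} Let $g(\cdot,s_{n-1},s_n)=\sum_j\tilde g_n^{(j)}$. Its
Lipschitz constant is at most $\sum_jM_n^{(j)}$. This sum is a.s.\ finite because
$\sum_j\bE\min(M_n^{(j)},1)<\infty$, and it is in $L^2$ if
$\|M_n^{(j)}\|_2\leq3\varepsilon_j$. Set $g=0$ on the null set where it is
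infinite. Then $g$ is continuous in $x$ and measurable in the samples, hence
normal. It vanishes on $\{(0,t):t\geq1\}$.

\emph{The steps.} Stage $j$ begins with the steps $\beta_{j-1}(j/(j+1))^i$,
$i=1,2,\ldots$, for as long as they exceed $\beta_j$. It ends with a
\emph{plateau} of $N_j$ steps equal to $\beta_j$. The resulting sequence is
nonincreasing and its ratios tend to $1$. The steps outside the plateaus sum to
at most $\sum_jj\beta_{j-1}\leq\sum_jj2^{1-j}=4$. Also,
$N_j\beta_j^p\leq\varepsilon_j$, and $N_j\beta_j\geq1$ by \eqref{eq:cond}. Thus
$(\gamma_n)\in\ell^p\setminus\ell^1$, and the steps preceding the $j$-th plateau
sum to at most $T_j$.

\emph{Divergence.} The iterations are nonexpansive, so we may take
$x_0=x_\star$. By \eqref{eq:height}, the heights are nondecreasing and at least
$2$. Since the proximity operators fix $x_\star$, we have
$|x_n-x_\star|\leq\sum_{i\leq n}\gamma_i|\zeta_i|$. Consider three events.
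\begin{itemize}
\item The iterate at the start of the $j$-th plateau has norm at most $R_j$. By
Markov's inequality, this fails with probability at most $2^{-j}$.
\item Condition \eqref{eq:cond} holds for stage $j$, with time counted from the
start of the plateau. By stationarity, this fails with probability at most
$2^{-j}$.
\item The sum of the $M_n^{(i)}$ over $i>j$ and over the times $n$ of the
plateau is less than $1$. This fails with probability at most
$N_j\sum_{i>j}3\varepsilon_i\leq3\cdot2^{-j}$.
\end{itemize}
Suppose that all three occur. Run the $j$-th plateau from its true starting
point, with the terms $\tilde g_n^{(i)}$, $i>j$, removed. As
$\sum_{i<j}\tilde g_n^{(i)}\in\cG_{\rho_j}$, Lem.~\ref{lem:stage} shows that the
final height exceeds $R_j$. Adding an $M$-Lipschitz convex function to $g$ moves
$\prox_{\gamma g}(x)$ by at most $\gamma M$. Hence the true final iterate is
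within distance $1$ of the modified one, and its height exceeds $j$. The limit
of the heights therefore exceeds $j$ with probability at least $1-5\cdot2^{-j}$.
Since $j$ is arbitrary, this limit is a.s.\ infinite.
\end{proof}

\subsection{Proof of Th.~\ref{th:nec} and Prop.~\ref{prop:markov}(b)}

\begin{lemma}
\label{lem:D2}
Let $\zeta_1\in L^2$. Suppose that, as $k$ and $\eta$ range over the bounded
measurable functions,
\begin{equation}
\label{eq:two}
\inf_k\|\zeta_1-k(s_1)+k(s_0)\|_2=0,\qquad
\sup\bigl\{\bE[\zeta_1\eta(s_1)]:\ \|\eta(s_1)-\eta(s_0)\|_2\leq1\bigr\}=\infty .
\end{equation}
Then $(\mathrm D_2)$ holds with $\|M_1\|_2\leq3\varepsilon$.
\end{lemma}

\begin{proof}
Choose $k$ with $\|\zeta_1'\|_2\leq\varepsilon$, and let $c=1+\sup|k|$. Write
$\eta_n=\eta(s_n)$. By stationarity,
\[
|\bE[(k_1-k_0)\eta_1]|=|\bE[k_0(\eta_0-\eta_1)]|\leq c\|\eta_1-\eta_0\|_2 ,
\]
so the supremum in \eqref{eq:two} remains infinite with $\zeta_1'$ in place of
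$\zeta_1$. After scaling and a change of sign, we find a bounded $\eta$ with
\[
\|\eta_1-\eta_0\|_2\leq\frac{\varepsilon}{6R},\qquad
-\bE[\zeta_1'\eta_1]\geq\frac{3R}\varepsilon+1+c .
\]
Set $\lambda=2\sup|\eta|$ and $u=(\eta/\lambda,\sqrt{1-\eta^2/\lambda^2})$. Then
$\delta_1\leq2|\eta_1-\eta_0|$, whence $3R\|\delta_1\|_2\leq\varepsilon$,
$\|M_1\|_2\leq3\varepsilon$ and $\bE Y_1\geq3R/\varepsilon$.

None of these choices depends on $\gamma$. As $\gamma\to0$, we have
$\gamma^2N\to\varepsilon$ and $\gamma^2n_0\to0$. The first two inequalities of
\eqref{eq:cond} therefore hold for small $\gamma$, and Birkhoff's theorem gives
$\gamma^2\sum_{n_0<n\leq N}Y_n\to\varepsilon\,\bE Y_1\geq3R$ a.s. Any small
enough $\gamma$ is suitable.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:nec}]
Some coordinate of $\zeta$ violates \eqref{eq:G}. If $g_1$ depends only on this
coordinate of $x$ and on the last two, these three coordinates evolve
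autonomously. We may thus assume $d=1$. Take $s_n=\hat\xi_n$, which determines
$s_{n-1}$. The second part of \eqref{eq:two} follows from
Lem.~\ref{lem:gordin}. For the first, the choice
$k_n=\sum_{i=0}^{q-1}(1-\frac{i+1}q)\zeta_{n-i}$ gives
\[
\zeta_n-k_n+k_{n-1}=\frac1q\sum_{i=0}^{q-1}\zeta_{n-i},
\]
which tends to $0$ in $L^2$ as $q\to\infty$ by the mean ergodic theorem. This
$k$ can be approximated in $L^2$ by bounded functions of $s_n$.
Lem.~\ref{lem:D2} and Prop.~\ref{prop:glue} complete the proof.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:markov}(b)]
Let $2m$ have the given law. From the state $o$, the chain $(s_n)$ draws $m$,
visits $(m,1),\ldots,(m,2m-1)$ in this order, and returns to $o$. Let $\zeta=1$
at the states $(m,a)$ with $a\leq m$, and $\zeta=-1$ at all other states. Then
$\zeta_n=H(s_n)-H(s_{n-1})$, where $H(m,a)=\min(a,2m-a)$ and $H(o)=0$. The noise
is centered because it sums to zero over each cycle.

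For an integer $b$, the function $k=\min(H,b)$ satisfies
$|\zeta_1'|\leq\1_{\{H(s_1)\geq b\}}$. This gives the first part of
\eqref{eq:two}. Next, let $\eta(m,a)=m\min(a,m-a)$ if $a\leq m\leq b$, and
$\eta=0$ elsewhere. Over a cycle with $m\leq b$, the sum of the $\zeta_n\eta_n$
is $m\lfloor m^2/4\rfloor$, and the sum of the $(\eta_n-\eta_{n-1})^2$ is at
most $m^3$. With $\kappa_b=\bE[m^3\1_{\{m\leq b\}}]$, we get
\[
\bE[\zeta_1\eta_1]\geq\frac{\kappa_b-\bE m}{8\,\bE m},\qquad
\|\eta_1-\eta_0\|_2^2\leq\frac{\kappa_b}{2\,\bE m}.
\]
As $\kappa_b\to\infty$, the second part of \eqref{eq:two} follows. Apply
Lem.~\ref{lem:D2} and Prop.~\ref{prop:glue} with these functions $k$ and with
multiples of these functions $\eta$. Every state other than $o$ has a single
predecessor, and all the predecessors of $o$ have $H=1$ and $\eta=0$. Hence
$k_{n-1}$ and $u_{n-1}$, and therefore $g$, depend on $s_n$ only.
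\end{proof}

\subsection{Proof of Th.~\ref{th:p}(b)}

Choose $\alpha_j\in(4^{-j},2\cdot4^{-j})$, $j\geq1$, such that
$2\pi,\alpha_1,\alpha_2,\ldots$ are rationally independent. Let
$s_n=(s_0^j+n\alpha_j)_{j\geq1}$, where the $s_0^j$ are independent and uniform
on $\bR/2\pi\bZ$. This sequence is stationary and ergodic. The noise
\[
\zeta_n=\sum_{j\geq1}\alpha_j^{1-\theta}\cos s_n^j
\]
is bounded and centered. For any interval $I$ of integers and
$0<|\omega|\leq\pi$, one has $|\sum_{n\in I}\cos(a+n\omega)|\leq\pi/|\omega|$.
Hence $|S_n|\leq\sum_j\alpha_j^{1-\theta}\min(n,\pi/\alpha_j)=O(n^\theta)$.
Since $\alpha_j/2\leq|\alpha_i\pm\alpha_j|\leq1$ for $i\neq j$, the same bound
gives, uniformly in $I$, $j$ and $s_0$,
\begin{equation}
\label{eq:res}
\sum_{n\in I}\zeta_n\cos s_n^j=\tfrac12|I|\,\alpha_j^{1-\theta}+O(1/\alpha_j).
\end{equation}

By Prop.~\ref{prop:glue}, it remains to check $(\mathrm D_p)$. Fix
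$\rho,\varepsilon,R$, and an open arc $B$ of normalized length at most
$\varepsilon$. Let $\sigma(n)$ be the last time $i\leq n$ at which
$s_i^1\in B$. An irrational rotation is minimal, so $n-\sigma(n)$ is bounded by
a constant. For a large $j$, write $\alpha=\alpha_j$ and set
\[
k_n=\sum_{\sigma(n)<i\leq n}\zeta_i,\qquad
u_n=-\bigl(\cos s^j_{\sigma(n)},\sin s^j_{\sigma(n)}\bigr),\qquad
\lambda=\alpha^{-2/p},\qquad\gamma=\frac\rho{2\lambda}.
\]
Both $k_n$ and $u_n$ are functions of $s_n$, and $c=1+\sup|k|$ is finite and
independent of $j$. If $s_n^1\notin B$, then $\zeta_n'=\delta_n=0$. Thus
$\bE\min(M_1,1)\leq2\varepsilon$.

Let $j\to\infty$. Then $N\asymp\alpha^{-2}$ and $n_0=O(\alpha^{-2/p})=o(N)$, so
eventually $\gamma<\varepsilon$ and the first two inequalities of
\eqref{eq:cond} hold. Moreover, $|u_n-u_{n-1}|=O(\alpha)$ and
$u_n^1=-\cos s_n^j+O(\alpha)$. A summation by parts gives
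$\sum_{n_0<n\leq N}(k_n-k_{n-1})u_n^1=O(1+N\alpha)$. With \eqref{eq:res}, we obtain
\[
\frac1\lambda\sum_{n_0<n\leq N}Y_n
=\tfrac12(N-n_0)\alpha^{1-\theta}+O\bigl(\alpha^{-1}+N\alpha+N\lambda\alpha^2\bigr).
\]
The main term is of order $\alpha^{-1-\theta}$ and the error is
$O(\alpha^{-2/p})$. Since $1+\theta>2/p$, the quantity
$\gamma^2\sum_{n_0<n\leq N}Y_n$ is of order $\alpha^{2/p-1-\theta}$ and tends to
$+\infty$, uniformly in $s_0$. This proves $(\mathrm D_p)$. \hfill$\square$

\section{Conclusion}

For square summable steps, the independence assumption of \cite[Th.~1]{snake}
can be replaced by ergodicity together with Gordin's condition on the noise at
one minimizer, and no weaker condition on that noise gives the same guarantee.
For $\ell^p$ steps with $p<2$, the critical growth exponent of $\bE_0S_n$ is
$2/p-1$. We have not settled the behavior at this exponent. Another open
question is the exact condition when the subgradients are uniformly bounded,
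since the Lipschitz constant in Th.~\ref{th:nec} is only shown to be square
integrable.

\appendices

\section{Proofs for Sec.~\ref{sec:conv}}
\label{app:conv}

\subsection{Proof of Lem.~\ref{lem:step}}

We drop the index $n$ and the argument $\xi_n$. By \eqref{eq:Z}, $\psi_k(z)=0$
a.s. Write $y^k-y^{k-1}=-\gamma(v_k+w_k)$, where $w_k\in\partial\psi_k(y^k)$ for
a proximal step and $w_k=\nabla\psi_k(y^{k-1})$ for a gradient step. In both
cases,
\[
\ps{w_k,y^k-z}\geq\psi_k(y^k)-\tfrac K2|y^k-y^{k-1}|^2 .
\]
For a proximal step, this follows from the subgradient inequality. For a
gradient step, add the inequalities $\psi_k(y^{k-1})\leq\ps{w_k,y^{k-1}-z}$ and
$\psi_k(y^k)\leq\psi_k(y^{k-1})+\ps{w_k,y^k-y^{k-1}}+\frac K2|y^k-y^{k-1}|^2$.
Therefore, if $\gamma K\leq1/2$,
\begin{align*}
|y^k-z|^2&=|y^{k-1}-z|^2-|y^k-y^{k-1}|^2-2\gamma\ps{v_k+w_k,y^k-z}\\
&\leq|y^{k-1}-z|^2-\tfrac12|y^k-y^{k-1}|^2-2\gamma\psi_k(y^k)
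-2\gamma\ps{v_k,y^0-z}+2\gamma|v_k|\Lambda .
\end{align*}
Sum over $k$, and use $\sum v_k=\zeta$, $\sum|v_k|=W$ and
$\sum|y^k-y^{k-1}|^2\geq\Lambda^2/(2L)$.

\subsection{Proof of Lem.~\ref{lem:gordin}}

Under (i), the functions $h^{[q]}=q^{-1}\sum_{n=1}^q\sum_{k=0}^{n-1}P^k\zeta$
are bounded in $L^2$, and $(I-P)h^{[q]}=\zeta-q^{-1}\bE_0S_q\to\zeta$. Any weak
cluster point satisfies (ii). Under (ii), $\bE_0S_n=Ph-P^{n+1}h$ and
$\bE[\zeta_0\eta_0]=\bE[h_1(\eta_1-\eta_0)]$, which give (i) and (iii).

Under (iii), the map $\eta_1-\eta_0\mapsto\bE[\zeta_0\eta_0]$ is a well defined
bounded linear form on a subspace of $L^2(\cF_1)$. It is represented by an
element of $L^2(\cF_1)$, which we write as $h_1$ with $h\in L^2(\cF_0)$. By
stationarity,
$\bE[\zeta_0\eta_0]=\bE[h_1(\eta_1-\eta_0)]=\bE[(h-Ph)\eta_0]$ for all bounded
$\eta$. This is (ii).

\subsection{Proof of Lem.~\ref{lem:approx}}

Let $q$ range over $1,2,4,\ldots$, and set
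$Q_q=q^{-1}\bE_0S_q=q^{-1}\sum_{k=1}^qP^k\zeta$. Then
$\|Q_q\|_p=O(q^{\theta-1})$ and $Q_q-Q_{2q}=\frac12(I-P^q)Q_q$. Hence
$P\zeta=\frac12\sum_q(I-P^q)Q_q$ in $L^p$. Let
$B_q=Q_q\1_{\{\gamma q^2|Q_q|\leq1\}}$ and $\kappa=2-p(1+\theta)>0$. We have
\begin{align*}
\gamma^2q^2\|B_q\|_2^2&\leq\gamma^2q^2(\gamma q^2)^{p-2}\|Q_q\|_p^p\leq C\gamma^pq^{-\kappa},\\
\gamma\|Q_q-B_q\|_1&\leq\gamma(\gamma q^2)^{p-1}\|Q_q\|_p^p\leq C\gamma^pq^{-\kappa}.
\end{align*}
Define
\[
h=\frac12\sum_q\sum_{k=0}^{q-1}P^kB_q,\qquad
\varrho=\frac12\sum_q(I-P^q)(Q_q-B_q).
\]
As $P$ is a contraction and $q$ is dyadic, these series converge in $L^2$ and
$L^1$ respectively, with $\gamma\|h\|_2=O(\gamma^{p/2})$ and
$\gamma\|\varrho\|_1=O(\gamma^p)$. Finally,
$(I-P)h+\varrho=\frac12\sum_q(I-P^q)Q_q=P\zeta$.

\section{Proof of Lem.~\ref{lem:stage}}
\label{app:div}

Let $t_n$ be the height of $x_n$, and suppose that $t_N\leq R$. By
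\eqref{eq:height}, $2\leq t_n\leq R$ for all $n\leq N$. Set
$y_n=x_n+\gamma k_n\be=(w_n,t_n)$ and $y_n'=y_{n-1}-\gamma\zeta_n'\be$. The
optimality condition of the proximal step reads
\begin{equation}
\label{eq:opt}
y_n'=y_n+\gamma a_n+\gamma M_n\nu_n,\qquad a_n\in\partial\bar g_n(x_n),\quad
\nu_n\in\partial\dist(\cdot,C_n)(y_n).
\end{equation}
If $y\in C_n$ has height $t\geq2$, the horizontal part of $y-\gamma k_n\be$ has
norm at most $\gamma(\lambda+2c)t<\rho t$. Therefore
\begin{equation}
\label{eq:flat}
\bar g_n\text{ vanishes near }y-\gamma k_n\be\text{ for every }y\in C_n
\text{ of height at least }2 .
\end{equation}

\emph{The iterate enters the cone and stays in it.} Let $\pi_n$ be the
projection of $y_n$ onto $C_n$, and let $d_n=|y_n-\pi_n|$. We have
$d_0\leq|y_0|\leq R+\gamma c\leq2R$. We show by induction that
$d_n\leq\max(d_{n-1}-\gamma\varepsilon,0)$.

As $d_{n-1}\leq2R$, the height of $\pi_{n-1}$ is at most $3R$. Replacing
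$u_{n-1}$ by $u_n$ in the expression \eqref{eq:cone} of $\pi_{n-1}$ gives a
point of $C_n$ within distance $3R\gamma\delta_n$ of $\pi_{n-1}$. Thus
\begin{equation}
\label{eq:up}
\dist(y_n',C_n)\leq d_{n-1}+\gamma|\zeta_n'|+3R\gamma\delta_n=d_{n-1}+\gamma(M_n-\varepsilon).
\end{equation}
Suppose that $d_n>0$, so that $\nu_n=(y_n-\pi_n)/d_n$. Since $C_n$ is a convex
cone containing $(0,0,1)$, the height of $\pi_n$ is at least $t_n\geq2$. By
\eqref{eq:flat},
\[
0=\bar g_n(\pi_n-\gamma k_n\be)\geq\bar g_n(x_n)+\ps{a_n,\pi_n-y_n},
\]
so $\ps{a_n,\nu_n}\geq0$. The set $C_n$ lies in the half-space
$\{y:\ps{y-\pi_n,\nu_n}\leq0\}$. Hence, by \eqref{eq:opt},
\[
\dist(y_n',C_n)\geq\ps{y_n'-\pi_n,\nu_n}\geq d_n+\gamma M_n .
\]
Together with \eqref{eq:up}, this completes the induction. Consequently,
$y_n\in C_n$ for $n_0\leq n\leq N$.

\emph{The iterate climbs.} Let $q_n=(\gamma\lambda u_n,1)\in C_n$ and
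$\ell_n=\ps{y_n,q_n}$. For $n_0\leq n\leq N$, we have
$|\ell_n-t_n|\leq\gamma^2\lambda(\lambda+c)t_n<t_n$, so that $0<\ell_n<2R$.

Let $n_0<n\leq N$. By \eqref{eq:flat}, $a_n=0$. Since $y_n$ and $y_n+q_n$ both
lie in $C_n$, we have $\ps{\nu_n,q_n}\leq0$. Thus \eqref{eq:opt} gives
\[
\ell_n\geq\ps{y_n',q_n}
=\ell_{n-1}+\gamma\lambda\ps{w_{n-1},u_n-u_{n-1}}-\gamma^2\lambda\zeta_n'u_n^1 .
\]
Write $w_{n-1}=\gamma t_{n-1}(ru_{n-1}+v)$ with $0\leq r\leq\lambda$ and
$|v|\leq c$. The $u_n$ being unit vectors,
$\ps{u_{n-1},u_n-u_{n-1}}=-\frac12|u_n-u_{n-1}|^2$. Hence
\[
\gamma\lambda\ps{w_{n-1},u_n-u_{n-1}}\geq-\gamma^2R\bigl(\delta_n^2/2+c\delta_n\bigr),
\]
and $\ell_n-\ell_{n-1}\geq\gamma^2Y_n$. Summing and using \eqref{eq:cond}, we
get $\ell_N-\ell_{n_0}\geq2R$. This contradicts $\ell_{n_0}>0$ and $\ell_N<2R$.

\end{document}
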